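# The Tracking Error of a Markov Network Bounds Its Own Log-Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-domain log-sensitivity $s(t)$ of a tracking error $e(t)$ typically diverges as the error vanishes. We ask whether the size of the error limits this divergence. For a finite Markov network with an absorbing target, and a parameter that scales transition rates through a structure matrix of rank $r$, we prove $|s(t)|\le r\ln(1/e(t))$ at every time. The constant is optimal and does not depend on the rates or on the number of states $N$. The inequality extends to finite, time-varying perturbations. For an arbitrary target we prove $|s|\le Cr\sqrt N(1+\ln(1/e))$, and the factor $r\sqrt N$ is necessary. For Lindblad dynamics with an absorbing target, the sharp bound for a rate of direct decay into the target is $(1-e)/\sqrt e$. For an internal decay rate no bound in terms of $e$ exists, even with three levels.

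## I. Introduction

In the frequency domain, the error of a feedback loop determines its own sensitivity to the loop gain. If $\mathbf S=1/(1+\xi L)$ maps the reference to the error, then
$$\frac{\xi}{\mathbf S}\frac{\partial \mathbf S}{\partial\xi}=\mathbf S-1,$$
whatever the order of $L$. O'Neil et al. [1] introduced the corresponding time-domain quantity $s=\xi\,\partial_\xi e/e$. They showed that it diverges linearly, polynomially, or through periodic spikes, according to the dominant eigenvalues. Their coefficients depend on the eigenvectors of the system. This leaves a converse question: if only the present error and the uncertainty structure are known, how large can $s$ be?

Existing finite-time bounds need more information. For closed quantum systems, [2] gives a bound of order $e^{-1/2}$ that grows with the duration and the norm of the perturbation. For Markov networks, the entrywise bound of [8] grows with the product of time and the largest rate. Bounds that need no rates are known for quantities from which time has been eliminated. Stationary distributions are treated in [3]. Owen and Horowitz [4] bound the log-sensitivity of stationary observables by the number of states with perturbed exit rates, and [5], [6] give refinements and finite-perturbation versions. Closest to this work, Liang and Bao [7] show that the log-sensitivity of a mean first-passage time to one rate, barrier or well depth is at most one in magnitude.

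In this paper we bound the log-sensitivity of the error signal itself. The main result is that, for a Markov network with an absorbing target and structure matrix $S$,
$$|s(t)|\le \operatorname{rank}(S)\,\ln\frac1{e(t)}\qquad\text{for all }t\ge0. \tag{1}$$
Such networks include compartmental systems, RC circuits with grounded capacitors, and rate equations for optical pumping. Inequality (1) constrains the whole first-passage distribution. It implies the unit bounds of [7] and the single-observable bound of [4]. We also determine what happens to (1) when the target is not absorbing and when the dynamics are coherent.

Section II sets up the model and Section III gives the bounds for Markov networks. Sections IV and V apply them to circuits and establish sharpness. Section VI treats open quantum systems. The longest proof is in the Appendix.

## II. Preliminaries

A *generator* is a real square matrix with nonnegative off-diagonal entries and zero row sums. We consider
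$$\dot p=pQ,\qquad Q=(q_{ij})=Q_1+\xi S,\qquad \xi>0,$$
where $Q_1$ and $S$ are $N\times N$ generators and $p(0)$ is a fixed probability row vector. Given a target set $\mathcal T$ of states, let $f$ be the indicator vector of its complement. The error and its log-sensitivity are
$$e(t)=p(t)f,\qquad s(t)=\frac{\xi}{e(t)}\frac{\partial e(t)}{\partial\xi}.$$
We always assume $e(t)>0$. The target is *absorbing* if no transition leaves it. The letter $e$ is reserved for the error, $x_\pm=\max(\pm x,0)$, and $C,c$ denote positive absolute constants.

Let $s_{ij}$ be the log-sensitivity to the single rate $q_{ij}$, with $q_{ii}$ adjusted accordingly. With $u(\tau)=\exp(\tau Q)f$, Duhamel's formula gives
$$e(t)s_{ij}(t)=\int_0^t p_i(t-\tau)\,q_{ij}\,\bigl(u_j(\tau)-u_i(\tau)\bigr)\,d\tau. \tag{2}$$
Moreover $s=\sum(\xi S_{ij}/q_{ij})s_{ij}$, summed over the transitions of $S$. These weights lie in $[0,1]$.

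A set $E$ of transitions defines a directed graph on the $N$ states. A *closed class* is a strongly connected component that no edge of $E$ leaves; it may be a single state. Put
$$r(E)=N-\#\{\text{closed classes of }E\}.$$
The kernel of a generator has one dimension for each closed class. Hence $r(E)=\operatorname{rank}S$ when $E$ is the set of transitions of $S$.

**Remark 1.** Our examples are limits. Suppose smooth functions $e_M(\xi)$ converge pointwise to a smooth $g(\xi)$ with $g'(\xi_0)\ne0$. Along a subsequence there are then $\xi_M\to\xi_0$ with $e_M(\xi_M)\to g(\xi_0)$ and $\liminf e_M'(\xi_M)/g'(\xi_0)\ge1$. To see this, take a subinterval of $[\xi_0,\xi_0+\delta]$ on which $e_M$ passes from $e_M(\xi_0)$ to $e_M(\xi_0+\delta)$ while staying between them. Apply the mean value theorem, let $M\to\infty$, and then let $\delta\to0$.

## III. Bounds on the Log-Sensitivity of the Error

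We first bound the integrals in (2), allowing the generator to depend on time. The test function below is suggested by the Hardy–Littlewood maximal bound for martingales [9]. Sorting the entries of a backward solution is also the device behind the weight lemma of [10].

**Lemma 1.** *Let $Q(\tau)$, $0\le\tau\le t$, be bounded measurable generators. Let $\dot u=Qu$, $u(0)=f$, and $\dot\pi=-\pi Q$, $\pi(t)=p(0)$. Put $e=p(0)u(t)$. If every $u_i$ is nonincreasing, then for every $E$ and either sign,*
$$\int_0^t\sum_{(i,j)\in E}\pi_i\,q_{ij}\,(u_j-u_i)_\pm\,d\tau\le r(E)\,e\ln\frac1e. \tag{3}$$

*Proof.* Each $\pi(\tau)$ is a probability vector, and $0\le u_i\le1$. Each $u_i$ is either identically zero or everywhere positive, since $q_{ii}u_i\le\dot u_i\le0$. Put
$$D_i=\sum_{j\ne i}q_{ij}(u_j-u_i)_-.$$
Since $\dot u_i\le0$, we also have $\sum_{j\ne i}q_{ij}(u_j-u_i)_+\le D_i$. Thus state $i$ contributes at most $\pi_iD_i$ to either integrand in (3).

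We claim that every nonincreasing Lipschitz function $\lambda:[0,t]\to(0,1]$ satisfies
$$\int_0^t\sum_{i:\,u_i(\tau)=\lambda(\tau)}\pi_iD_i\,d\tau\le e\ln\frac1e. \tag{4}$$
Define
$$\Phi(x,\lambda)=-x\ln\max(x,\lambda),\qquad \phi_i(\tau)=\Phi(u_i(\tau),\lambda(\tau)).$$
For $0\le x\le1$, $\Phi$ is nonnegative, concave in $x$, and nonincreasing in $\lambda$. Each $\phi_i$ is Lipschitz. At almost every time with $u_i\neq\lambda$, monotonicity of $\lambda$ and concavity give
$$\dot\phi_i\ge\Phi_x(u_i,\lambda)\sum_{j\ne i}q_{ij}(u_j-u_i)\ge(Q\phi)_i.$$
On the set of times where $u_i=\lambda$ we have $\phi_i=-u_i\ln u_i$, so $\dot\phi_i=-(1+\ln\lambda)\dot u_i$ almost everywhere on that set. The slope of $\Phi$ drops by one at $x=\lambda$, and therefore
$$\Phi(x,\lambda)-\Phi(\lambda,\lambda)\le-(1+\ln\lambda)(x-\lambda)-(x-\lambda)_-.$$
Taking $x=u_j$ and summing with weights $q_{ij}$ yields $\dot\phi_i-(Q\phi)_i\ge D_i$ there.

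Now $\frac{d}{d\tau}(\pi\phi)=\pi(\dot\phi-Q\phi)$ and $\phi(0)\ge0$. The left side of (4) is therefore at most
$$\pi(t)\phi(t)\le-\sum_ip_i(0)\,u_i(t)\ln u_i(t)\le e\ln\frac1e,$$
by Jensen's inequality. This proves (4). It also holds for $\lambda\equiv0$, because $D_i=0$ when $u_i=0$.

For each state $i$ outside the closed classes, apply (4) with $\lambda=u_i$. For a closed class with $m$ states, sort its values $u_i(\tau)$ as $\lambda_1(\tau)\le\dots\le\lambda_m(\tau)$. Each $\lambda_l$ is admissible in (4). The edges of $E$ that start in the class also end in it. A state with the largest value thus contributes nothing to the "$+$" integrand, so $\lambda_1,\dots,\lambda_{m-1}$ account for all contributions. For the "$-$" integrand, $\lambda_2,\dots,\lambda_m$ suffice. In either case (4) is used $r(E)$ times in total. ∎

**Theorem 1.** *If the target is absorbing, then for every set $E$ of transitions and every $t\ge0$,*
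$$\sum_{(i,j)\in E}\bigl(s_{ij}(t)\bigr)_+\le r(E)\ln\frac1{e(t)},\qquad \sum_{(i,j)\in E}\bigl(s_{ij}(t)\bigr)_-\le r(E)\ln\frac1{e(t)}.$$
*In particular, (1) holds. For every finite directed graph $E$ and every $\varepsilon\in(0,1)$, there are such networks containing $E$ for which $e(1)\to\varepsilon$ and the first sum tends to $r(E)\ln(1/\varepsilon)$. Likewise, (1) is sharp for every rank and every error level.*

*Proof.* Here $u_i(\tau)$ is the probability of not being absorbed by time $\tau$, so it is nonincreasing. Apply Lemma 1 to (2), with $\pi(\tau)=p(t-\tau)$. Sharpness is shown in Section V-A. ∎

**Remark 2.** With an absorbing target, $e(t)\ge e(0)\exp(-t\max_i|q_{ii}|)$. Hence $|s|$ grows at most linearly. The unbounded spikes and the superlinear growth described in [1] cannot occur in this class, even when $Q$ has Jordan blocks.

The bound integrates to a robustness guarantee, and the perturbation need not be constant.

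**Theorem 2.** *Let the target be absorbing. Multiply each rate in $E$ by its own measurable function of time with values in $[\alpha,\beta]$, where $0<\alpha\le1\le\beta$. With $\Theta=(\beta/\alpha)^{r(E)}$, the perturbed error $\tilde e$ satisfies*
$$e(t)^{\Theta}\le\tilde e(t)\le e(t)^{1/\Theta}\qquad\text{for all }t\ge0.$$

*Proof.* For $0\le w\le1$, let $u^w$ solve
$$\dot u_i=\sum_{j\ne i}\max_{m}\;m\,q_{ij}(u_j-u_i),\qquad u(0)=f,$$
where $m$ ranges over $[\alpha^w,\beta^w]$ for $(i,j)\in E$, and $m=1$ otherwise. The vector field is autonomous, Lipschitz and cooperative, and it is nonpositive at $f$. By the comparison principle, $u^w(h)\le f$, and hence $u^w(\tau+h)\le u^w(\tau)$. Comparison also shows that $\bar e(w)=p(0)u^w(t)$ is the largest error attainable with multipliers in $[\alpha^w,\beta^w]$. The function $\bar e$ is Lipschitz, and $\bar e(0)=e(t)$.

Fix $w\in(0,1)$ at which $\bar e$ is differentiable. The maximizing multiplier is $\beta^w$ when $u_j^w>u_i^w$ and $\alpha^w$ otherwise. Freeze this switching pattern and vary only the exponent. The resulting error is a smooth function that touches $\bar e$ from below at $w$. Duhamel's formula then gives
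$$\bar e'(w)=I_+\ln\beta+I_-\ln(1/\alpha),$$
where $I_\pm$ are the integrals (3) for the maximizing generator. By Lemma 1, $\bar e'\le(\ln\Theta)\,\bar e\ln(1/\bar e)$. Integration gives $\ln(1/\bar e(1))\ge\Theta^{-1}\ln(1/e(t))$, which is the upper bound.

Replacing the maximum by the minimum gives in the same way $\underline e'\ge-(\ln\Theta)\,\underline e\ln(1/\underline e)$, and hence the lower bound. ∎

**Corollary 1.** *For any network, absorbing or not, and any vector $g\ge0$, let $J(t)=\int_0^tp(\tau)g\,d\tau$. Then $|\xi\,\partial_\xi J(t)|\le\operatorname{rank}(S)\,J(t)$.*

*Proof.* Add a new absorbing target, entered from each state $i$ at rate $\eta g_i$. The rank of $S$ is unchanged. The new error is analytic in $(\eta,\xi)$ and equals $1-\eta J(t)+O(\eta^2)$. Divide (1) by $\eta$ and let $\eta\to0$. ∎

Thus $\ln J(t)$ is Lipschitz in $\ln\xi$ with constant $\operatorname{rank}S$. So are the logarithms of the limits of $J(t)$ and $J(t)/t$ as $t\to\infty$, whenever these limits are finite and positive. The first limit covers mean first-passage times, and the single-rate, barrier and well perturbations of [7] all have rank one. The second covers stationary observables, and the rank is at most the support size used in [4].

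For a non-absorbing target read out at a fixed time, $u$ can oscillate. The error still bounds its log-sensitivity, but the number of states now enters.

**Theorem 3.** *For every $N$-state network, every target and every $t>0$, with $r=\operatorname{rank}S$,*
$$|s(t)|\le C\,r\sqrt N\,\Bigl(1+\ln\frac1{e(t)}\Bigr). \tag{5}$$
*For all large $N$ and $1\le r\le N/4$, there is a network and a time with $1/4\le e(t)\le3/4$ and $|s(t)|\ge c\,r\sqrt N$.*

The upper bound is proved in the Appendix and the example is in Section V-B. If the target omits only one state, (5) is a relative perturbation bound for a single entry of $\exp(tQ)$ that does not involve $t\|Q\|$.

## IV. Classical Example – RC Circuit

Consider any network of conductances $g_{ij}$ in which one node is held at $1\,\mathrm V$ from $t=0$. Every other node $i$ has an initially uncharged capacitor $C_i$ to ground, and there are no other elements. The voltage errors $u_i=1-v_i$ satisfy
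$$C_i\dot u_i=\sum_jg_{ij}(u_j-u_i).$$
This is the model of Section II with $q_{ij}=g_{ij}/C_i$, the source as absorbing target, and $p(0)$ concentrated on the measured node.

An uncertain capacitor changes one row of $Q$. An uncertain internal resistor changes two rates, but these form a closed class of two states. In both cases $r=1$. Hence **every single component of every such circuit satisfies $|s|\le\ln(1/e)$ at every node**.

For instance, when a node has error $10^{-3}$, no component has log-sensitivity above $6.91$. If one resistor drifts arbitrarily in time between its nominal value and $10\%$ above it, Theorem 2 keeps the error at that instant between $5.0\times10^{-4}$ and $1.9\times10^{-3}$. Neither statement requires the circuit diagram.

## V. Classical Example – Extremal Networks

### A. Absorbing Target

Let $r=r(E)\ge1$. Choose one root in each closed class of $E$. For each of the other $r$ states, choose the first edge of a shortest path in $E$ to the set of roots. Number these states $1,\dots,r$ in order of distance, so that each chosen edge ends at a root or at a smaller number. Add an initial state $0$ and a target $r+1$. For $\gamma>0$ and large $M$, use the following rates.

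| Transition | Rate |
|---|---|
| $0\to1$ | $\gamma M^r$ |
| $i\to i+1$, for $1\le i\le r$ | $M^{r+1}$ |
| chosen edges of $E$ | $\xi M^{r+2}$ |
| each root $\to0$ | $M^{r+2}$ |

The remaining edges of $E$ have zero or arbitrarily small rates. The structure matrix has rank $r$. This is a variant of the proofreading ladders discussed in [4].

Each departure from $0$ starts an attempt, which ends at $0$ or at the target. The direct path to the target has probability $(1+\xi M)^{-r}$. Any other successful path has $m\ge r+1$ forward steps and at most $m$ backward steps, so these paths have total probability $O(M^{-r-1})$. The total time spent in $0$ is therefore exponential, with rate tending to $\gamma\xi^{-r}$.

There are $O(M^r)$ attempts on average, each of mean duration $O(M^{-r-2})$. The time spent elsewhere before absorption thus tends to zero, and
$$e(t)\to\exp(-\gamma\xi^{-r}t).$$
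This limit has $s=r\ln(1/e)$. Taking $\xi_0=t=1$ and $\gamma=\ln(1/\varepsilon)$ in Remark 1 completes the proof of Theorem 1. The limit also attains the upper bound of Theorem 2 when $\alpha=1$, and the lower bound when $\beta=1$.

### B. Non-Absorbing Target

Take $n$ states in series, each with exit rate $n$, where $n$ is even and large. Close them into a ring through the network of Section V-A, whose target is identified with the first ring state. Use $\gamma=\sqrt n$ and let $E$ be a star of $r$ edges directed to one root. There are $n+r+2$ states. As $M\to\infty$, each lap consists of a transit with mean $1$ and variance $1/n$, followed by an exponential wait with mean $g=\xi^r/\sqrt n$.

Start in the first ring state and take the first $n/2$ ring states as target. Put
$$K=\lfloor n/400\rfloor,\qquad t=K(1+n^{-1/2})+\tfrac14.$$
The start, midpoint and end of transit $K+1$ have means $K(1+g)$, $K(1+g)+\frac12$ and $K(1+g)+1$. For $\xi\le1$, their variances are at most $(2K+1)/n\le3/400$. By Chebyshev's inequality, each deviates by $1/4$ or more with probability at most $0.12$.

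It follows that $e(t)\le0.24$ at $\xi=1$. At $\xi^r=1-\sqrt n/(2K)$ we have $t=K(1+g)+\frac34$, so $e(t)\ge0.76$. These two values of $\ln\xi$ differ by at most $C/(r\sqrt n)$. For large finite $M$, the error therefore crosses $[1/4,3/4]$ within that distance. The mean value theorem gives $|s|\ge cr\sqrt n$ at some point of the crossing. Choosing $n\ge N/2$ and adding isolated states proves the lower bound in Theorem 3.

## VI. Open Quantum Systems Example – Uncertain Decay Rate

### A. System Description and Problem Formulation

On a finite-dimensional Hilbert space, let
$$\dot\rho=-\mathrm i[H,\rho]+\sum_m\mathcal D[V_m]\rho+\xi\,\mathcal D[V]\rho,\qquad \mathcal D[V]\rho=V\rho V^\dagger-\tfrac12\{V^\dagger V,\rho\}.$$
Let $\Pi$ project onto the orthogonal complement of a target subspace, and put $e(t)=\operatorname{Tr}\Pi\rho(t)$. We call the target absorbing if, for every $\xi$, it is invariant under $V$, all $V_m$, and
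$$G=-\mathrm iH-\tfrac12\sum_mV_m^\dagger V_m-\tfrac\xi2V^\dagger V.$$
The uncertain decay is *direct* if $\Pi V=0$, and *internal* otherwise. For a single classical transition, both cases obey $|s|\le\ln(1/e)$.

### B. Log-Sensitivity of the Error

**Theorem 4.** *Let the target be absorbing and let $\varepsilon\in(0,1)$.*

*(a) For a direct decay, $|s(t)|\le(1-e(t))/\sqrt{e(t)}$. There are four-level systems with $V$ of rank one for which $e\to\varepsilon$ and $|s|\to(1-\varepsilon)/\sqrt\varepsilon$.*

*(b) There are three-level systems with an internal decay $V$ of rank one for which $e\to\varepsilon$ and $|s|\to\infty$.*

*Proof.* Let primes denote compression to the range of $\Pi$. For a direct decay, invariance of the target gives
$$\dot\rho'=G'\rho'+\rho'G'^\dagger+\sum_mV_m'\rho'V_m'^\dagger.$$
Now let $\xi$ in $G'$ be complex, with $\operatorname{Re}\xi>0$. The trace still does not increase, since $G'+G'^\dagger+\sum V_m'^\dagger V_m'\le0$. The Dyson series gives $\operatorname{Tr}\rho'(t)=\|\Xi(\xi)\|^2$, where $\Xi(\xi)$ is the family
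$$\exp((t-t_n)G')\,V'_{m_n}\cdots V'_{m_1}\exp(t_1G')\,\rho'(0)^{1/2}.$$
Its squared norm is the squared Hilbert–Schmidt norm, summed over $n,m_1,\dots,m_n$ and integrated over $0<t_1<\dots<t_n<t$. The series converges locally uniformly in $\xi$, so $\Xi$ is holomorphic.

At the nominal value $\xi_0$, define $F(\xi)=\langle\Xi(\xi_0),\Xi(\xi)\rangle/\sqrt e$. This maps the right half-plane into the closed unit disc, and $F(\xi_0)=\sqrt e$. The Schwarz–Pick lemma gives $2\xi_0|\partial_\xi F(\xi_0)|\le1-e$. Since $\partial_\xi e=2\sqrt e\,\operatorname{Re}\partial_\xi F(\xi_0)$, the bound follows.

Both examples use a cascaded pair of levels [15]. Start in $|1\rangle$ and set
$$H=\tfrac{\mathrm i\sqrt\eta}2\bigl(|1\rangle\langle2|-|2\rangle\langle1|\bigr),\qquad V_1=|3\rangle\bigl(\sqrt\eta\,\langle1|+\langle2|\bigr),\qquad V^\dagger V=|2\rangle\langle2|.$$
Before the first jump, the amplitudes are
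$$\chi_1=\exp(-\eta t/2),\qquad \chi_2=-\frac{2\sqrt\eta}{1+\xi-\eta}\Bigl(\exp(-\eta t/2)-\exp(-(1+\xi)t/2)\Bigr).$$
The first jump occurs through $V_1$ with density $|\sqrt\eta\chi_1+\chi_2|^2$, or through $V$ with density $\xi|\chi_2|^2$. Rescale time to $y=\eta t$ and let $\eta\to0$. The two densities tend to $R\exp(-y)$ and $(1-R)\exp(-y)$, where
$$R=\Bigl(\frac{\xi-1}{\xi+1}\Bigr)^2,\qquad \frac{\xi\,\partial_\xi R}R=\frac{4\xi}{\xi^2-1}=\frac{1-R}{\sqrt R}\quad(\xi>1).$$
By Scheffé's lemma they converge in $L^1$.

For (a), take $V=|0\rangle\langle2|$, target $|0\rangle$, and $t=\eta^{-2}$. Then $e\to R$, and Remark 1 gives sharpness.

For (b), take $V=|1\rangle\langle2|$ and target $|3\rangle$. Each $V$-jump restarts the process. The rescaled absorption time is a geometric sum of cycles, so it tends to an exponential variable of rate $R$. Thus $e(y/\eta)\to\exp(-yR)$, and this limit has
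$$|s|=\frac{4\xi}{\xi^2-1}\ln\frac1e.$$
Choose $y=\ln(1/\varepsilon)/R(\xi_0)$, apply Remark 1, and let $\xi_0\downarrow1$. ∎

**Remark 3.** Part (a) is a time-domain relative of the passivity argument for the low sensitivity of lossless filters [14]. Part (b) parallels the result of [16] that a quantum automaton of fixed size can detect arbitrarily small changes in the bias of a coin. Since $(1-e)/\sqrt e>\ln(1/e)$ on $(0,1)$, both examples violate the classical rank-one bound. A measured violation excludes every absorbing Markov model in which $\xi$ scales rates through a rank-one structure, however many hidden states it has.

## VII. Discussion and Conclusions

For Markov networks with an absorbing target, the trade-off observed in [1] has an exact worst case. The log-sensitivity is at most $r\ln10$ per decade of accuracy attained, and no smaller constant is valid. One nominal error value then certifies the error under finite, time-varying rate uncertainty. A non-absorbing target costs a factor of order $\sqrt N$. Coherence changes the logarithm into a power law for direct decay and removes the bound for internal decay.

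In (5), none of the exponents of $r$, $N$ and $\ln(1/e)$ can be lowered separately. We have not shown that their product is attained when $N$ is large and $e$ is small at the same time. The exact joint dependence remains open.

## Appendix

We prove (5). The matrix $S$ has at most $2r$ nonzero rows, because a closed class with $m\ge2$ states contributes $m-1$ to the rank. At fixed $Q$, the log-sensitivity is linear in $S$. It therefore suffices to treat a matrix $S$ with a single nonzero row $i$. We rescale $S$ so that the nominal value of $\xi$ is $1$.

Using the nominal error, fix
$$k=3+\lceil\ln(1/e(t))\rceil,\qquad\varepsilon=\exp(-k),\qquad h_0=\frac t{100kN}.$$
For general $\xi$, put $P(\xi)=e(t;\xi)+\varepsilon$. Let $U_h$ be the uniform law on $[0,h]$, and define the smoothed error
$$e_h(\xi)=(U_h*U_h*U_h*e)(t+3h/2).$$
We show that $e_h$ is close to $e(t)$, bound its derivatives in $\xi$, and then remove the smoothing.

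### A. Regularity in Time

We use the steepest increase theorem [11], [12], also stated in [13]: *if $g$ is the density of the absorption time of a Markov chain with $N$ transient states, then $g(\tau)/\tau^{N-1}$ is nonincreasing.*

Add killing at rate $\eta$ in one state and at rate $\eta^2$ in all states. Dividing the density by $\eta$ and letting $\eta\to0$ shows that each entry of $\exp(\tau Q)/\tau^{N-1}$ is nonincreasing. Hence
$$\tau Q\exp(\tau Q)\le N\exp(\tau Q)\quad\text{entrywise}.$$

Fix $\tau>0$ and let $\gamma=kN/\tau$. The matrix $B=(\gamma I-Q)\exp(\tau Q/k)$ is then nonnegative, with row sums $\gamma$. For $F(y)=\exp(-\gamma y)e(\tau+y)$,
$$(-1)^kF^{(k)}(y)=\exp(-\gamma y)\,p(0)B^k\exp(yQ)f\in[0,\gamma^k].$$
All derivatives of $F$ decay exponentially. Thus, for $l=0,1,2$,
$$(-1)^lF^{(l)}(0)=\int_0^\infty\frac{y^{k-1-l}}{(k-1-l)!}\,(-1)^kF^{(k)}(y)\,dy.$$
Split the integral at $R=k/(9\gamma)$. The part beyond $R$ is at most $(k/R)^lF(0)$. The part before $R$ is at most $(k/R)^l(\gamma R)^k/k!\le(k/R)^l\varepsilon$. Leibniz's rule now gives, for every $\xi$,
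$$|e^{(l)}(\tau)|\le(10kN/\tau)^l\bigl(e(\tau)+\varepsilon\bigr),\qquad l=1,2. \tag{6}$$
Consequently,
$$e(\tau)+\varepsilon\le P\exp\bigl(|\tau-t|/(5h_0)\bigr)\qquad\text{for all }\tau\ge0. \tag{7}$$
For $\tau\ge t/2$ this follows from (6) by Gronwall's inequality. For $\tau<t/2$ the right side exceeds $2$.

The smoothing kernel is symmetric about $t$ and has variance $h^2/4$. Taylor's theorem with (6) and (7) gives
$$|e_h-e(t)|\le\tfrac12(h/h_0)^2P\qquad(h\le h_0). \tag{8}$$

### B. Sensitivity of the Smoothed Error

**Lemma 2.** *For $h\le h_0$, $\xi>0$ and $l=1,2$, we have $|\xi^l\partial_\xi^le_h|\le C(kt/h)^{l/2}P(\xi)$.*

*Proof.* By rescaling $S$ again we may take $\xi=1$, keeping $k$ and $\varepsilon$ fixed. We identify measures on $[0,\infty)$ with their Laplace transforms in $z$, so that products denote convolutions.

*Step 1: excursions.* Let $X$ be the Markov chain. On $(0,\infty]$ define
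$$\nu=\sum_{j\ne i}q_{ij}\,\mathrm{Law}(\text{hitting time of }i\text{ from }j),$$
and define $\nu_1\le\nu$ in the same way from $S_{ij}$. For $0\le\mu\le\nu$, put
$$\psi_\mu=\int(1-\exp(-zy))\,\mu(dy),\qquad\psi=z+\psi_\nu.$$
Start $X$ at $i$, and let $W_\ell$ be the time at which it has spent a total time $\ell$ in $i$. Indexed by $\ell$, the lengths of the excursions from $i$ form a Poisson process with intensity $d\ell\times\nu$. So $W_\ell$ has transform $\exp(-\ell\psi)$, and $\exp(\tau Q)_{ii}$ has transform $1/\psi$.

Splitting paths at their first and last visits to $i$ gives $e=e_0+v$, with $v=ab/\psi=a*u_i$. Here $e_0$ comes from the paths that have not visited $i$, the measure $a$ is the law of the first visit, and
$$b=f_i\delta_0+\sum_{j\ne i}q_{ij}\,\mathbb E_j[f(X_\tau);\ i\text{ not visited by }\tau]\,d\tau.$$
Only $b$ and $\psi$ depend on $\xi$. Both are affine in $\xi$, with slopes $b_1$ and $\psi_{\nu_1}$, where $0\le b_1\le b$. Put $T=\psi_{\nu_1}/\psi$ and $v_1=ab_1/\psi$. Then
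$$\partial_\xi e=v_1-Tv,\qquad\partial_\xi^2e=-2T(v_1-Tv),\qquad0\le v_1\le v\le e. \tag{9}$$

*Step 2: a weighted norm.* Let $\kappa_w=1/(1+wz)$ be the exponential law with mean $w$. Put $\Psi=\varepsilon+\kappa_{2h}*v$ on $[0,\infty)$, so that $\varepsilon\le\Psi\le2$. For a signed measure $m$, define
$$\|m\|=\sup_{0\le\tau\le2t}\frac{(|m|*\Psi)(\tau)}{\Psi(\tau)}.$$
This seminorm is submultiplicative. Since $\exp(\tau/(2h))\Psi(\tau)$ is nondecreasing,
$$\|m\|\le\int\exp(y/(2h))\,|m|(dy). \tag{10}$$

Let $\sigma$ be a possibly randomized stopping time for the chain started at $i$, with $X_\sigma=i$ whenever $\sigma<\infty$. The strong Markov property gives $\mathrm{Law}(\sigma)*u_i\le u_i$, so $\|\mathrm{Law}(\sigma)\|\le1$. Hence, for any integrable random variable $Z$ and any $\zeta\ge0$,
$$\bigl\|\mathbb E[Z;\sigma\in\cdot\,]\bigr\|\le\zeta+2\varepsilon^{-1}\,\mathbb E\bigl[(|Z|-\zeta)_+;\ \sigma\le2t\bigr]. \tag{11}$$

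*Step 3: long excursions.* We claim that, if $d\le h$ and $\mu\le\nu$ is carried by $(d,\infty]$, then
$$\|\psi_\mu/\psi\|\le C\sqrt{kt/d}. \tag{12}$$
We may assume that the total mass $\Lambda$ of $\mu$ is positive. Mark excursions independently with probability $d\mu/d\nu$, evaluated at their length. Let $n_y$ count the marked excursions with $\ell\le y/\Lambda$; it is Poisson with mean $y$. Let $\omega_y$ be the law of $W_{y/\Lambda}$. The Mecke formula for Poisson processes gives
$$\frac{\psi_\mu}\psi=\int_0^\infty\Bigl(\delta_0-\frac\mu\Lambda\Bigr)*\omega_y\,dy=\int_0^\infty\mathbb E[y-n_y;\ W_{y/\Lambda}\in\cdot\,]\,\frac{dy}y.$$
Split the range at $k$ and at $Y=4t/d\ge400k$.

- For $y\le k$, use the first expression. The term $\int_0^k\omega_y\,dy$ has norm at most $k$. The other term is $\sum_{n\ge1}\mathrm{Law}(\sigma_n)$, where $\sigma_n$ is the end of the $n$th marked excursion if $n\le n_k$, and is infinite otherwise. Since $\mathbb P(n_k\ge n)\le\exp(2k-n)$, its norm is at most $\sum_n\min(1,2\exp(3k-n))\le3k+2$.

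- For $k\le y\le Y$, put $Z=y-n_y$ and $\theta=\sqrt{k/y}\le1$. Then $\mathbb E\exp(\theta|Z|)\le2\exp(k)$. Use (11) with $\zeta=2k/\theta$, together with $x_+\le\theta^{-1}\exp(\theta x)$. The resulting bound is $(2k+4)/\theta\le4\sqrt{ky}$. This range contributes at most $8\sqrt{kY}$.

- For $y\ge Y$, the event $W_{y/\Lambda}\le2t$ forces $n_y\le y/2$, which has probability at most $\exp(-y/8)$. By (11) with $\zeta=0$, this range contributes at most $\int_Y^\infty2\exp(k-y/8)\,dy\le16$.

Together these prove (12).

*Step 4: short excursions.* For $w\le h$, let
$$\mathcal B(w)=\sup_{0\le\mu\le\nu}\|\kappa_w\psi_\mu/\psi\|.$$
This is bounded in $w$. Indeed, $\|\kappa_w\|\le2$ by (10), and $\psi_\mu/\psi$ has variation at most $4t\,\nu((0,\infty])$ on $[0,2t]$.

Put $d=w/900$. Write $\mu=\mu'+\mu''$ and $\nu=\nu'+\nu''$, where the first parts are the restrictions to $(0,d]$. With $m=1+\int y\,\nu'(dy)$, define on $[0,d]$
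$$\eta=\frac{\delta_0+\nu'((y,d])\,dy}m,\qquad\eta_1=\frac{\mu'((y,d])\,dy}m.$$
Then $\eta$ is a probability measure and $0\le\eta_1\le\eta$. Also $\psi-\psi_{\nu''}=mz\eta$ and $\psi_{\mu'}=mz\eta_1$. Therefore
$$\kappa_w\frac{\psi_{\mu'}}\psi=\kappa_w\eta_1\Bigl(1-\frac{\psi_{\nu''}}\psi\Bigr)+\Bigl(\kappa_d\frac{\psi_{\mu'}}\psi\Bigr)\,(z\kappa_w)\,\Bigl(\frac{1-\eta}z+d(1-\eta)\Bigr).$$
By (10),
$$\|\eta_1\|\le\|\eta\|\le2,\qquad\|z\kappa_w\|=\|1-\kappa_w\|/w\le3/w,\qquad\|(1-\eta)/z\|\le2d.$$
The last two factors thus have combined norm at most $15d/w=1/60$. Applying (12) to $\mu''$ and $\nu''$ gives
$$\mathcal B(w)\le C\sqrt{kt/w}+\tfrac1{60}\mathcal B(w/900).$$
Since $\sqrt{900}/60=1/2$, iteration yields $\mathcal B(h)\le C\sqrt{kt/h}$.

*Step 5: conclusion.* We have $U_h=\kappa_h(U_h+\delta_0-\delta_h)$, so $\|U_hT\|\le C\sqrt{kt/h}$. Also $U_h\le4\kappa_{2h}$ as measures, so $U_hv_1\le U_hv\le4\Psi$. Multiply (9) by $U_h^3$, pairing one factor $U_h$ with each $T$ and one with $v$ or $v_1$. Any unused factor has norm at most $2$. This gives
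$$|\partial_\xi^le_h|\le C(kt/h)^{l/2}\,\Psi(t+3h/2).$$
Finally, $v\le e$ and (7) give $\Psi(t+3h/2)\le CP$. ∎

### C. Removing the Smoothing

Put $L=\sqrt{kt/h_0}=10k\sqrt N$. By (8), $e_{h_0}+\varepsilon$ lies between $P/2$ and $3P/2$. Lemma 2 then gives $|\partial_\xi\ln(e_{h_0}+\varepsilon)|\le CL$ for $\xi\ge1$. Hence $P(\xi)\le CP(1)$ on $[1,1+1/L]$.

Let $\vartheta=2^{-n}$ for $n\ge0$, and put $\Delta_n=e_{\vartheta h_0}-e_{\vartheta h_0/2}$. On the same interval, (8) and Lemma 2 give
$$|\Delta_n|\le C\vartheta^2P(1),\qquad|\partial_\xi^2\Delta_n|\le CL^2\vartheta^{-1}P(1).$$
Taylor's formula with step $\vartheta^{3/2}/L$ yields $|\partial_\xi\Delta_n(1)|\le CL\vartheta^{1/2}P(1)$.

These bounds are summable in $n$, and $\partial_\xi e_h\to\partial_\xi e(t)$ as $h\to0$. Adding $|\partial_\xi e_{h_0}(1)|\le CLP(1)$ gives $|\partial_\xi e(t)|\le CLP(1)$ at $\xi=1$. Since $P(1)\le2e(t)$, we obtain $|s(t)|\le Ck\sqrt N$. Summing over the at most $2r$ rows proves (5). ∎
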